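# ESTIMATING A ROUGH DENSITY UP TO A LOCATION SHIFT FROM MANY SHIFTED SAMPLES

Claude

*Autonomous unpublished manuscript*

### Abstract

Suppose that $N$ samples of size $m$ are drawn from unknown translates of one density $f$. We assume that $f$ lies in a Sobolev ball of order $\beta\in(0,1)$ and that $f(x)\le L(1+x^2)^{-2}$. The loss is the integrated squared error left after the best location shift. We prove that the minimax risk has the order

$$(Nm)^{-\frac{2\beta}{2\beta+1}}+\frac{\log m}{m},\qquad \frac1{m\log N}\Big(\frac{\log m}{\log\log N}\Big)^2,\qquad \frac1{m^2},$$

according as $N$ is at most a fixed power of $m$, $(\log m)^3\le\log N\le m$, or $\log N\ge m$. In the remaining range our bounds differ by a factor $O((\log\log m)^2)$. Without the shift the risk is at least of order $\{m\log(Nm)\}^{-\beta}$, even for symmetric $f$. Thus the best shift can change the exponent of the minimax rate.

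## 1. Introduction

Let

$$X_{ij}=\theta_i+\varepsilon_{ij},\qquad 1\le i\le N,\quad 1\le j\le m,\tag{1.1}$$

where $m\ge3$, the $\theta_i$ are unknown real numbers, and the $\varepsilon_{ij}$ are independent with an unknown density $f$. Put $n=Nm$ and $f_a=f(\cdot-a)$, and write $\|\cdot\|$ for the norm of $L^2(\mathbf R)$. We measure the error of an estimator $\hat f$ by

$$\Delta(\hat f,f)^2=\inf_a\mathrm{ISE}(a),\qquad \mathrm{ISE}(a)=\|\hat f-f_a\|^2 .\tag{1.2}$$

Takeuchi [14] studied the minimizing shift for one sample from a smooth density. In his simulation it removed about forty per cent of the error, and he proposed to estimate it. He also noted that in his setting it leaves the order of the error unchanged. We ask when the shift changes the order, and whether shifts fitted by minimizing ISE can give an optimal estimator. Model (1.1) is the natural setting for these questions, since only the shape of $f$ is common to the samples.

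Let $\mathcal F$ be the class of densities, with characteristic function $\varphi_f$, such that

$$f(x)\le L(1+x^2)^{-2},\qquad \int|t|^{2\beta}|\varphi_f(t)|^2dt\le L .$$

Here $L$ exceeds a suitable absolute constant, and $0<\beta<1$ except in Theorem 5.1 (i). For $\beta<1/2$ the class contains densities with jumps. The function $\varphi_f$ may vanish on intervals. Define

$$R(N,m)=\inf_{\hat f}\ \sup_{f\in\mathcal F,\ \theta\in\mathbf R^N}E\,\Delta(\hat f,f)^2,$$

$$\Lambda=\min(\log n,\,m),\qquad \psi_j(y)=\frac1{my}\left(\frac{\log m}{\log\{2+y/(\log m)^j\}}\right)^2\quad(j=1,2).$$

Our main result (Theorem 4.1) is that, for all $N\ge1$ and $m\ge3$,

$$c\big\{n^{-\frac{2\beta}{2\beta+1}}+\psi_1(\Lambda)\big\}\le R(N,m)\le C\big\{n^{-\frac{2\beta}{2\beta+1}}+\psi_2(\Lambda)\big\}.\tag{1.3}$$

The two sides have the same order in the following ranges.

| Number of samples | Order of $R(N,m)$ |
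|---|---|
| $N\le m^A$, $A$ fixed | $n^{-2\beta/(2\beta+1)}+(\log m)/m$ |
| $(\log m)^3\le\log N\le m$ | $(m\log N)^{-1}(\log m/\log\log N)^2$ |
| $\log N\ge m$ | $m^{-2}$ |

Between the first two ranges a factor $O((\log\log m)^2)$ remains undetermined. The order of the price paid for the unknown locations does not depend on $\beta$ in any of the three ranges. For the ordinary loss $\mathrm{ISE}(0)$ the price is at least $c(m\Lambda)^{-\beta}$.

The closest earlier result is that of Bigot and Gendre [3], who used the loss (1.2) for shifted regression curves. In our notation they obtained the upper bound $n^{-2\beta/(2\beta+1)}+m^{-1}$ for $\beta\ge2$ and $N\asymp m^\alpha$, $\alpha\le1/6$. Their minimax lower bound contains only the first term. For fixed $m$, model (1.1) belongs to the theory of repeated measurements begun by Kotlarski [10]. That theory relies on conditions on the zeros or the analyticity of characteristic functions; see [5], and [1] for shifted signals. In multi-reference alignment, Bandeira, Niles-Weed and Rigollet [2] derived lower bounds from signals with equal invariants of low order, an idea which we use. Romanov, Bendory and Ordentlich [13] found a logarithmic alignment threshold for random signals.

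In Section 2 we fit the density and the shifts together by minimizing ISE, which is optimal in the first range. In Section 3 we prove that the law of the differences within a sample determines $f$ stably up to a shift. The proof uses a random walk on the frequencies of $f$. Section 4 contains the lower bounds, and Section 5 compares the losses with and without the shift.

The letters $c,C$, with or without indices, denote positive constants depending at most on $\beta$ and $L$. Note that $\Delta$ is a pseudometric and that, for $f,g\in\mathcal F$,

$$\|f\|^2\le L,\qquad \|f_a-f\|\le C|a|^\beta,\qquad \langle f,g_a\rangle\le C(1+|a|)^{-4}.\tag{1.4}$$

## 2. Joint Estimation of the Density and the Location Shifts

Put $\Omega=n^{1/(2\beta+1)}$ and $K_n(x)=\sin(\Omega x)/(\pi x)$. Let $\hat f_i(x)=m^{-1}\sum_jK_n(x-X_{ij})$ be the kernel estimator from the $i$th sample. Let $\mathcal G$ consist of the real continuous functions $g$ with spectrum in $[-\Omega,\Omega]$, $\|g\|\le L$ and $\|g\|_\infty\le L$. We choose $(\hat g,\hat{\mathbf a})$ measurably to minimize, within $1/n$,

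$$\frac1N\sum_{i=1}^N\|\hat f_i-g_{a_i}\|^2\quad\text{over }\ g\in\mathcal G,\quad a_i\in n^{-1/\beta}\mathbf Z,\quad |a_i-X_{i1}|\le n.\tag{2.1}$$

This is a constrained version of the smoothed Fréchet mean of [3]. Write

$$D(g,\mathbf a)^2=\frac1N\sum_i\|g_{a_i}-f_{\theta_i}\|^2,$$

and let $Z(g,\mathbf a)$ be $n^{-1}\sum_{i,j}\{g(X_{ij}-a_i)-f(\varepsilon_{ij})\}$ minus its expectation. Since $K_n*g=g$, the criterion (2.1) equals $D^2-2Z$ plus a term free of $(g,\mathbf a)$.

We use Talagrand's inequality in the following form (Massart [11]). Consider a countable family of sums of centred functions of independent observations. Suppose that the terms are bounded by $b$ and the variances of the sums by $v$. Then the supremum $S$ of the absolute values of the sums satisfies

$$P\{S>C(ES+\sqrt{vx}+bx)\}\le e^{-x}\qquad(x>0).\tag{2.2}$$

**LEMMA 2.1.** *Fix $\mathbf a$ and $x>0$, and put $\rho^2=(\Omega+x)/n$. With probability at least $1-2e^{-x}$,*

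$$|Z(g,\mathbf a)|\le C\rho\{\rho+D(g,\mathbf a)\}\quad\text{for all }g\in\mathcal G.$$

PROOF. Let $S$ be the supremum of the absolute centred averages $n^{-1}\sum_{i,j} v(X_{ij}-a_i)$ over the real continuous functions $v$ with spectrum in $[-\Omega,\Omega]$, $\|v\|\le\rho$ and $\|v\|_\infty\le2L$. A countable dense family gives the same supremum. From $v(y)=\langle v,K_n(\cdot-y)\rangle$ and Schwarz's inequality,

$$ES\le\rho\|K_n\|/\sqrt n\le\rho^2.$$

Each average has variance at most $L\rho^2/n$. By (2.2), $S\le C\rho^2$ outside an event of probability $e^{-x}$.

Take a nonrandom $g^*\in\mathcal G$ which minimizes $D(\cdot,\mathbf a)$ within $\rho$. Then $\|g-g^*\|\le2D(g,\mathbf a)+\rho$. Dividing $g-g^*$ by $\max(1,\|g-g^*\|/\rho)$, we obtain the asserted bound for $Z(g,\mathbf a)-Z(g^*,\mathbf a)$. Finally, $Z(g^*,\mathbf a)$ has variance at most $LD(g^*,\mathbf a)^2/n$, and (2.2) applies to this single sum. ∎

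**THEOREM 2.1.** *Uniformly in $f\in\mathcal F$ and $\theta$,*

$$E\,\Delta(\hat g,f)^2\le E\,D(\hat g,\hat{\mathbf a})^2\le C\Big(n^{-\frac{2\beta}{2\beta+1}}+\frac{\log n}{m}\Big).$$

PROOF. The first inequality follows from the definitions. With probability at least $1-C/n$, all $|\varepsilon_{i1}|\le n/2$. The vectors allowed in (2.1) then lie in a nonrandom set of at most $(5n^{1+1/\beta})^N$ points, and they include the grid point $\mathbf a^0$ nearest to $\theta$. With $x=CN\log n$, the bound of Lemma 2.1 holds on this whole set with probability at least $1-2/n$.

The Fejér mean $g^0$ of $f$, with transform $(1-|t|/\Omega)_+\varphi_f(t)$, belongs to $\mathcal G$. It satisfies $D_0=D(g^0,\mathbf a^0)\le C\Omega^{-\beta}$. On the two events above, $\hat D=D(\hat g,\hat{\mathbf a})$ therefore obeys

$$\hat D^2\le D_0^2+n^{-1}+C\rho(\rho+\hat D+D_0).$$

Hence $\hat D^2\le C(\Omega^{-2\beta}+\rho^2)$ there. Elsewhere $\hat D\le 2L$. ∎

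## 3. Stability of a Density up to a Location Shift

Let $P_f$ be the law of $(\varepsilon_2-\varepsilon_1,\dots,\varepsilon_m-\varepsilon_1)$ for a sample from $f$. We shall bound $\Delta(f,g)$ in terms of $\|P_f-P_g\|_1$.

The plan is as follows. At a frequency $t$ for which some statistic is correlated with $e^{it\theta}$, the phases under $f$ and $g$ can be compared. If these frequencies support a weight that is nearly invariant under addition of the frequencies of $f$, the comparisons can be combined into a single shift. Lemma 3.2 supplies the weight, and Lemma 3.3 the statistics.

For a set $B$, let $kB$ denote its $k$-fold sumset. The first lemma is a rough form of Macaulay's growth bound, which Eliahou and Mazumdar [7] applied to sumsets. We prove it with minimal representations, as used by Nathanson and Ruzsa [12].

**LEMMA 3.1.** *Let $B\subset\mathbf Z$ be finite and contain $0$. If $k\ge1$, $z\ge1$ and $|16kB|\le2^z$, then*

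$$\log\frac{|16kB|}{|kB|}\le\frac{Cz}{\log(2+k/z)}.$$

PROOF. Order the vectors $\nu\in\{0,1,\dots\}^B$ first by $|\nu|=\sum\nu_u$ and then lexicographically. For each integer of the form $\sum_u\nu_uu$, keep its least representation. Let $\mathcal N$ be the set of vectors kept. Exactly $|jB|$ of them have $|\nu|\le j$. The order is compatible with addition, so $\mathcal N$ is closed under decreasing coordinates. Consequently

$$\prod_u(1+\nu_u)\le2^z\qquad(\nu\in\mathcal N,\ |\nu|\le16k).$$

Put $q=\lfloor k/(2z)\rfloor$. If $q=0$, the assertion is trivial. Otherwise each such $\nu$ has at most $z$ nonzero coordinates, and at most $z/\log_2(1+q)$ coordinates that are $\ge q$. Replace each coordinate $x\ge q$ by $q+\lfloor(x-q)/32\rfloor$. The new vector belongs to $\mathcal N$ and has size at most $qz+k/2\le k$. It has at most $32^{z/\log_2(1+q)}$ preimages. ∎

Let $\mu$ be a finite symmetric measure on $\mathbf Z\setminus\{0\}$. Let $p_\tau$ be the distribution at time $\tau$ of the walk that starts at $0$ and jumps by $s$ at rate $\mu(s)$. For $\kappa>0$ put

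$$G(t)=\kappa\int_0^\infty e^{-\kappa\tau}p_\tau(t)\,d\tau,\qquad \mathcal E(w)=\sum_{s,t}\mu(s)\{w(t+s)-w(t)\}^2 .$$

**LEMMA 3.2.** *Let $H\ge2$. Suppose that $\mu$ is supported in $[-H,H]$, has mass at most $H$, and has all its nonzero atoms $\ge1/H$. Let $1/H\le\kappa\le1$ and $C\log H\le\ell\le H$, with $C$ sufficiently large. Then there is a finitely supported $w\ge0$ with $\sum w^2=1$ such that $G\ge2e^{-4\ell}$ on its support and*

$$\mathcal E(w)\le C\kappa\frac{r^2}{\ell^2},\qquad r=\frac{\log H}{\log\{2+\ell/(\log H)^2\}}.$$

PROOF. Kill the walk at rate $\kappa$, and let $F(t)$ be the probability that it visits $t$. The Markov property gives $G=G(0)F$ and $F(t+u)\ge F(t)F(u)$. Thus $\varrho=-\log F$ is subadditive. It is the Green metric of Blachère and Brofferio [4].

At each transition, killing has probability at least $H^{-3}$, and so has each possible jump. A visit to $t$ needs at least $|t|/H$ jumps. Hence

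$$G(0)\ge H^{-3},\qquad \varrho(s)\le3\log H\ \text{ if }\mu(s)>0,\qquad \varrho(t)\ge|t|H^{-4}.\tag{3.1}$$

In particular, $V(x)=\#\{t:\varrho(t)\le x\}$ is at most $3xH^4$ for $x\ge1$.

We first bound the growth of $V$. Put $b=40\log H$ and $B=\{\varrho\le2b\}$, so that $\log|B|\le b/2$. Suppose that $b<\varrho(t)<\infty$. To visit $t$, the walk must leave $\{\varrho\le b\}$, and by (3.1) it first does so at a point of $B$. Therefore

$$F(t)\le\sum_{u\in B,\ \varrho(u)>b}F(u)F(t-u),$$

and some $u\in B$ satisfies $\varrho(t-u)\le\varrho(t)-b/2$. By induction, $\{\varrho\le x\}\subset\lceil2x/b\rceil B$ for $x>0$. For $x\ge\ell$ and $k=\lfloor x/(2b)\rfloor$ we obtain

$$kB\subset\{\varrho\le x\},\qquad \{\varrho\le2x\}\subset16kB\subset\{\varrho\le16x\}.$$

Apply Lemma 3.1 with $2^z=48xH^4$. Its right side is at most $Cr$ for $\ell\le x\le H$, and at most $C$ for $x>H$. Since $r\ge c$, there is a number $\zeta$ with $1\le\zeta\le Cr$ such that

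$$V(2x)\le e^\zeta V(x)\qquad(x\ge\ell).\tag{3.2}$$

Next we bound the energy of a small power of $F$. Put $\lambda=2\zeta/\ell$, which is at most $1/4$ by the assumption on $\ell$. The resolvent equation for $G$ gives

$$\sum_s\mu(s)\{F(t+s)-F(t)\}\le\kappa F(t).$$

Multiply by $F(t)^{2\lambda-1}$ and sum over $\{F>0\}$. The sums converge absolutely by (3.1). Symmetrize in $t$ and $t+s$, and use the inequality of Stroock–Varopoulos type

$$(y-x)(x^{2\lambda-1}-y^{2\lambda-1})\ge\frac{1-2\lambda}{\lambda^2}(y^\lambda-x^\lambda)^2\qquad(x,y>0),$$

which is Schwarz's inequality for $\int_x^yu^{\lambda-1}du$. We get

$$\mathcal E(F^\lambda)\le4\lambda^2\kappa\sum_tF(t)^{2\lambda}.\tag{3.3}$$

It remains to truncate. By (3.2),

$$\sum_{\varrho>2\ell}F^{2\lambda}\le V(\ell)\sum_{j\ge1}e^{(j+1-4\cdot2^j)\zeta}\le V(\ell)e^{-4\zeta}\le\sum_{\varrho\le\ell}F^{2\lambda}.$$

The function $w_0=(F^\lambda-e^{-3\lambda\ell})_+$ is at least $F^\lambda/2$ on $\{\varrho\le2\ell\}$. Hence $\sum w_0^2\ge\frac18\sum F^{2\lambda}$. Also $\mathcal E(w_0)\le\mathcal E(F^\lambda)$, and $G\ge H^{-3}e^{-3\ell}\ge2e^{-4\ell}$ on the support of $w_0$. Normalizing $w_0$ and using (3.3) proves the lemma. ∎

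We now attach a walk to $f\in\mathcal F$, assuming that $m$ is large. Write $e_s(x)=e^{2\pi isx/m}$ for $s\in\mathbf Z$. For $f,g\in\mathcal F$ put $\varphi(s)=\varphi_f(2\pi s/m)$ and $\gamma(s)=\varphi_g(2\pi s/m)$. The periodized densities $\sum_jf(\cdot+jm)$ and $\sum_jg(\cdot+jm)$ are bounded by $C$. Parseval's relation for them, with the last bound of (1.4), gives

$$\frac1m\sum_{s\in\mathbf Z}|\varphi(s)-\gamma(s)e_s(a)|^2=\|f-g_a\|^2+O(m^{-4})\qquad(|a|\le m/2).\tag{3.4}$$

Let $M=\lceil m^{1+1/\beta}\rceil$. Taking $g=f$ and averaging over $0\le a\le m/M$, we find

$$\frac1m\sum_{|s|>M/2}|\varphi(s)|^2\le Cm^{-2}.\tag{3.5}$$

Define

$$S=\{s:0<|s|<M,\ |\varphi(s)|\ge1/M\},\qquad \mu(s)=\frac1m\Big(1-\frac{|s|}M\Big)|\varphi(s)|^2\,1_S(s).$$

For this walk,

$$p_\tau(t)=\frac1m\int_0^me_t(a)e^{-\tau\Psi(a)}da,\qquad \Psi(a)=\sum_s\mu(s)\{1-\mathrm{Re}\,e_s(a)\}.\tag{3.6}$$

**LEMMA 3.3.** *There is $c_0\in(0,1)$ such that the following holds for large $m$. If $\tau\le c_0m$ and $p_\tau(t)\ge e^{-c_0m}$, there is a function $U_t$ of $4\lfloor m/10\rfloor$ observations with*

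$$|U_t|\le1,\qquad U_t(x_1+\theta,x_2+\theta,\dots)=e_t(\theta)U_t(x_1,x_2,\dots),\qquad |E_fU_t|\ge M^{-5}p_\tau(t)^2.$$

PROOF. Let $X,X_1,X_2,\dots$ be independent with density $f$, and put $k=\lfloor m/10\rfloor$. The real function

$$h(x)=\frac1m\sum_{s\in S\cup\{0\}}\Big(1-\frac{|s|}M\Big)\varphi(s)e_s(-x)$$

differs from a Fejér mean of the periodized density by at most $2/m$. Thus $|h|\le C$. Also $|h'|\le CM^2$, and

$$E(h-h_a)(X)=\Psi(a),\qquad E(h-h_a)^2(X)\le C\Psi(a).\tag{3.7}$$

It follows that $Ee^{\lambda_0(h_a-h)(X)}\le e^{-\lambda_0\Psi(a)/2}$ for a small constant $\lambda_0>0$.

Draw a preliminary shift $b\in\mathbf R/m\mathbf Z$ from the density proportional to

$$\exp\Big\{\lambda_0\sum_{j\le k}(h_b-h)(X_j)\Big\}.$$

The normalizing integral is at least $c/(mM^2)$, by the bound on $h'$. If $c_0$ is so small that $3\tau\le\lambda_0k/2$, then

$$Ee^{3\tau\Psi(b)}\le CmM^2\int_0^me^{(3\tau-\lambda_0k/2)\Psi(a)}da\le CM^4=:\sigma^2.$$

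Let $J$ be an independent Poisson variable with mean $k$, and put

$$Y(a)=\prod_{j=1}^J\Big\{1+\frac\tau k(h_a-h_b)(X_{k+j})\Big\},\qquad Y=\frac1m\int_0^me_t(a)Y(a)\,da .$$

By (3.7), again for small $c_0$,

$$E\{Y(a)\mid b\}=e^{\tau\{\Psi(b)-\Psi(a)\}},$$

$$E\{Y(a)^2\mid b\}\le\exp\Big[2\tau\{\Psi(b)-\Psi(a)\}+\frac{C\tau^2}k\{\Psi(a)+\Psi(b)\}\Big]\le e^{3\tau\Psi(b)}.$$

Write $p=p_\tau(t)$. From (3.6) we get $EY=p\,Ee^{\tau\Psi(b)}\ge p$, and we also have $E|Y|^2\le\sigma^2$. With $T=2\sigma^2/p$, define

$$U_t=T^{-1}E\big[\,Y\,1\{|Y|\le T,\ J\le3k\}\mid X_1,\dots,X_{4k}\big].$$

Adding $\theta$ to the observations translates the conditional law of $b$ by $\theta$. Translating both the observations and $b$ multiplies $Y$ by $e_t(\theta)$. So $U_t$ has the first two properties. Since $P(J>3k)\le e^{-k}$,

$$|EU_t|\ge T^{-1}\big(p-\sigma^2/T-\sigma e^{-k/2}\big)\ge p^2/(8\sigma^2)\ge M^{-5}p^2$$

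for small $c_0$ and large $m$. ∎

**THEOREM 3.1.** *There is $C_0$ such that, for $f,g\in\mathcal F$ and $C_0\log m\le y\le m$,*

$$\|P_f-P_g\|_1\le e^{-y}\quad\text{implies}\quad\Delta(f,g)^2\le C\psi_2(y).$$

PROOF. Since $\psi_2(y)\ge cm^{-2}$, we may assume that $m$ is large. Apply Lemma 3.2 with

$$H=M^4,\qquad \ell=c_0y/40,\qquad \kappa=4\ell/(c_0m).$$

It gives a weight $w$ with $\mathcal E(w)\le C\psi_2(y)$. The times $\tau>c_0m$ contribute at most $e^{-4\ell}$ to $G$. Hence each $t$ with $w(t)>0$ has $p_\tau(t)\ge e^{-4\ell}$ for some $\tau\le c_0m$. Lemma 3.3 provides $U_t$ with $|E_fU_t|\ge e^{-10\ell}\ge e^{-y/4}$. Put

$$\chi(t)=E_gU_t/E_fU_t,\qquad \eta=e^{-y/2}.$$

Let $X'$ and $X''$ be disjoint blocks of one sample, neither containing its last observation $X_m$. When $w(t)w(t+s)>0$, the statistic $U_t(X')e_s(X_m)\overline{U_{t+s}(X'')}$ is shift invariant and bounded by one. Its expectations under $f$ and $g$ differ by at most $e^{-y}$. Therefore

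$$\big|\varphi(s)-\gamma(s)\chi(t)\overline{\chi(t+s)}\big|\le\eta .\tag{3.8}$$

The statistic $e_s(X_1-X_2)$ shows similarly that $\big||\varphi(s)|^2-|\gamma(s)|^2\big|\le\eta$ for every $s$.

We average over shifts with the nonnegative weight

$$q(a)=\frac1m\Big|\sum_tw(t)\chi(t)e_t(a)\Big|^2,\qquad |a|\le m/2.$$

Put $k(s)=\sum_tw(t)w(t+s)\in[0,1]$. Expanding $q$ and using (3.8) gives

$$\Big|\gamma(s)\int q\,e_s-\varphi(s)k(s)\Big|\le\eta.$$

In particular $|\int q-1|\le\eta$. It follows that

$$\int|\varphi(s)-\gamma(s)e_s(a)|^2q(a)\,da=2|\varphi(s)|^2\{1-k(s)\}+O(\eta).$$

Now $\mathcal E(w)=2\sum_s\mu(s)\{1-k(s)\}$, and $|\varphi(s)|^2/m\le2\mu(s)$ for $s\in S$ with $|s|\le M/2$. Hence some $a$ satisfies

$$\frac1m\sum_{s\in S,\ |s|\le M/2}|\varphi(s)-\gamma(s)e_s(a)|^2\le C\{\mathcal E(w)+M\eta\}.$$

The other frequencies contribute at most $C(m^{-2}+M\eta)$, by (3.5) for $f$ and $g$ and by the definition of $S$. For large $C_0$ we have $M\eta\le m^{-2}$. The theorem follows from (3.4). ∎

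**THEOREM 3.2.** *The upper bound in (1.3) holds for all $N\ge1$ and $m\ge3$.*

PROOF. We may assume that $m$ is large. Fix a large $C_1$. If $\log n\le C_1\log m$, then $\psi_2(\Lambda)\asymp(\log m)/m$, and Theorem 2.1 suffices. Suppose that $\log n>C_1\log m$.

The class $\mathcal F$ contains an $L^1$-net of radius $\delta$ whose cardinality $J$ satisfies $\log J\le C\delta^{-C}$. To see this, restrict to $|x|\le1/\delta$, average over cells of length $\delta^{2/\beta}$, use (1.4), and round the averages. Also $\|P_f-P_g\|_1\le m\|f-g\|_1$.

From $N$ observations, Yatracos' method selects one of $J$ given laws with expected $L^1$ error at most three times the least error plus $C\sqrt{\log(2J)/N}$ ([6], Chapters 6 and 7). Apply it to the $N$ vectors of differences, with $\delta$ a small negative power of $N$. We obtain an estimator $\hat f\in\mathcal F$ with

$$E\|P_{\hat f}-P_f\|_1\le CmN^{-c}\le n^{-2c_1},$$

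where $c_1$ does not depend on $C_1$ once $C_1$ is large. Outside an event of probability $n^{-c_1}\le m^{-2}$, Theorem 3.1 applies with $y=\min(c_1\log n,m)\asymp\Lambda$. On that exceptional event the loss is bounded. ∎

## 4. Lower Bounds and the Order of the Minimax Risk

In this section $\phi$ is the standard normal density. To check membership in $\mathcal F$ we use Hölder's inequality in the form

$$\int|t|^{2\beta}|\varphi_v(t)|^2dt\le2\pi\|v\|^{2-2\beta}\|v'\|^{2\beta},\tag{4.1}$$

where $\varphi_v$ is the Fourier transform of $v$.

**LEMMA 4.1.** $R(N,m)\ge cn^{-2\beta/(2\beta+1)}$.

PROOF. Take all $\theta_i=0$. Fix a smooth $v\ne0$ supported in $(0,1)$ with $\int v=0$. Let $J=\lceil n^{1/(2\beta+1)}\rceil+J_0$, with a large constant $J_0$, and put

$$f^\sigma(x)=\phi(x)+c_2J^{-\beta}\sum_{l=0}^{J-1}\sigma_lv(Jx-l),\qquad\sigma\in\{0,1\}^J.$$

For small $c_2$ these densities belong to $\mathcal F$. Their $n$-fold products have Kullback–Leibler divergence at most $Cc_2^2J$ from that of $\phi$. The Varshamov–Gilbert lemma gives $2^{J/8}$ of them at mutual $L^2$ distances at least $\rho=cJ^{-\beta}$.

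Fix one of these, $f$. Every member $g$ with $\Delta(f,g)<\rho/4$ is within $\rho/4$ of some $f_a$. By (1.4) these shifts are bounded, and shifts belonging to different $g$ are at least $c/J$ apart. So there are at most $CJ$ such $g$. For large $J_0$ we can therefore select $2^{J/16}$ densities that are $\rho/4$-separated in $\Delta$. Fano's lemma ([15], Chapter 2) completes the proof. ∎

The remaining bounds use two densities. Give the $\theta_i$ independent uniform priors on a long interval. As its length grows, the $L^1$ distance between the laws of the data under $f$ and $g$ is at most $N\|P_f-P_g\|_1+o(1)$. Le Cam's two-point bound then gives

$$N\|P_f-P_g\|_1\le1\quad\text{implies}\quad R(N,m)\ge c\,\Delta(f,g)^2.\tag{4.2}$$

The same argument applies to the ordinary $L^2$ loss.

Given positive frequencies $\omega_0,\dots,\omega_r$, an amplitude $\delta>0$ with $(r+1)\delta\le1/2$, and phases $\alpha\in(\mathbf R/2\pi\mathbf Z)^{r+1}$, put

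$$u^\alpha(x)=\delta\sum_{l=0}^r\cos(\omega_lx+\alpha_l),\qquad f^\alpha=\phi\,(1+u^\alpha)/Z_\alpha,$$

where $Z_\alpha$ is the normalizing constant. For a standard normal sample $\varepsilon_1,\dots,\varepsilon_m$, define $A_\nu$ by

$$\prod_{j=1}^m\{1+u^\alpha(\varepsilon_j)\}=\sum_{\nu\in\mathbf Z^{r+1}}A_\nu e^{i\nu\cdot\alpha}.\tag{4.3}$$

**LEMMA 4.2.** *For every $\alpha$,*

$$\|P_{f^\alpha}-P_{f^0}\|_1\le4\xi,\qquad \xi=\sum_{\nu\ne0}e^{-(\nu\cdot\omega)^2/(2m)}E|A_\nu| .$$

PROOF. Let $L_\alpha=dP_{f^\alpha}/dP_\phi$. Then $Z_\alpha^mL_\alpha$ is the conditional expectation of (4.3) given the differences. A common shift by $\theta$ multiplies $A_\nu$ by $e^{i\theta\nu\cdot\omega}$. The sample mean is $N(0,1/m)$ and independent of the differences. Hence the conditional expectation of $A_\nu$ has modulus $|A_\nu|e^{-(\nu\cdot\omega)^2/(2m)}$.

Thus $E|Z_\alpha^mL_\alpha-Z_0^mL_0|\le2\xi$, which also gives $|Z_\alpha^m-Z_0^m|\le2\xi$. Since $Z_0\ge1$, the lemma follows. ∎

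The members of $\mathcal F$ have bounded second moments. For even $f\in\mathcal F$, therefore, $\varphi_f\ge1/2$ on a fixed neighbourhood of $0$. If $g$ is also even, then $|\varphi_f(t)e^{iat}-\varphi_g(t)|\ge|\varphi_f(t)\sin at|$, so that

$$\|f_a-g\|\ge c\min(|a|,1).\tag{4.4}$$

**LEMMA 4.3.** *There are even $f^+,f^-\in\mathcal F$ with $N\|P_{f^+}-P_{f^-}\|_1\le1$ and*

$$\|f^+-f^-\|^2\ge c(m\Lambda)^{-\beta},\qquad \Delta(f^+,f^-)^2\ge c(m\Lambda)^{-1}.$$

*If $\log n>m$, they can be chosen with $P_{f^+}=P_{f^-}$.*

PROOF. Put $W=C_2\sqrt{m\Lambda}$ with $C_2$ large, and $\delta=W^{-\beta}/2$. We take $f^\pm$ proportional to $g(x)(1\pm\delta\cos Wx)$ for a fixed even density $g$.

If $\log n\le m$, let $g=\phi$ and use Lemma 4.2 with $r=0$. The function (4.3) of $\alpha$ is nonnegative, so $|A_\nu|\le A_0$. Also $EA_0\le\max_\alpha Z_\alpha^m\le e$. Thus $4N\xi\le CNe^{-W^2/(2m)}\le1$.

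If $\log n>m$, we use a band-limited construction familiar from higher-order correlations (see Jaming and Kolountzakis [9]). Let $g$ be proportional to $\{\sin(x/2)/x\}^4$, so that $\varphi_g$ is positive on $(-2,2)$ and vanishes elsewhere. Then

$$\varphi_{f^\pm}(t)=\varphi_g(t)\pm\tfrac\delta2\{\varphi_g(t-W)+\varphi_g(t+W)\}.$$

Expand $\prod_{j\le m}\varphi_{f^\pm}(t_j)$ when $\sum t_j=0$. Since $W>2m$, each nonzero term has equally many factors centred at $W$ and at $-W$. The sign cancels, and $P_{f^+}=P_{f^-}$.

In both cases $f^\pm\in\mathcal F$ by (4.1), and $\pm\varphi_{f^\pm}(t)\ge c\delta$ for $|t-W|\le1$. Hence $\|f^+_a-f^-\|\ge c\delta$ when $|a|\le1/(W+1)$. For the other $a$, (4.4) gives the bound $c/W$. ∎

One frequency is not enough to obtain $\psi_1$, because a small shift reverses its sign. We use many frequencies with no short integer relation among them. Their phases are then almost invisible, and a single shift cannot correct them all.

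**LEMMA 4.4.** $R(N,m)\ge c\psi_1(\Lambda)$.

PROOF. Write $r_1=\log m/\log(2+\Lambda/\log m)$, so that $\psi_1(\Lambda)=r_1^2/(m\Lambda)$. We shall fix a large $C_3$ and then a small $c_3$. Put $r=\lfloor c_3r_1\rfloor$. If $r=0$ or $m$ is bounded, Lemma 4.3 and (4.2) suffice. Otherwise $1\le r\le\Lambda$, and we set

$$K=\lceil C_3\Lambda\rceil,\quad W=\lceil\sqrt{mK}\,\rceil,\quad Q=\lceil11K/r\rceil,\quad \delta^2=\frac{\Lambda}{m(r+1)}.$$

Write $|\nu|=\sum|\nu_l|$. The number of $\nu\in\mathbf Z^r$ with $|\nu|\le K$ lies between $2K+1$ and $2^r\binom{K+r}r\le Q^r$. Moreover $Q\le(CC_3/c_3)(2+\Lambda/\log m)^2$. Hence, for small $c_3$,

$$\Lambda\le K<Q^r\le m^{(1-\beta)/8}.\tag{4.5}$$

In particular $\Lambda=\log n$.

We choose the frequencies by the averaging argument used for good lattice points (Hlawka [8]). Take a prime $p\in(Q^r,2Q^r]$, and draw $b_1,\dots,b_r$ independently and uniformly from $\{1,\dots,p-1\}$. For each $\nu\in\mathbf Z^r$ with $0<|\nu|\le K$, the probability that $p$ divides $\sum\nu_lb_l$ is at most $1/(p-1)$. So some choice avoids all these events. Put $b_0=p$ and $\omega_l=Wb_l$. Then

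$$|\nu\cdot\omega|\ge W\qquad(\nu\in\mathbf Z^{r+1},\ 0<|\nu|\le K).\tag{4.6}$$

In particular the $\omega_l$ are distinct integers.

The $2\pi$-periodizations of $\phi$, $\phi^2$ and $\phi'^2$ are bounded. By (4.1) and (4.5), the Sobolev integral of $\phi u^\alpha$ is therefore at most

$$C(r+1)\delta^2(Wp)^{2\beta}\le Cm^{-(1-\beta)/2}.$$

Also $(r+1)\delta\to0$ as $m\to\infty$. Thus every $f^\alpha$ belongs to $\mathcal F$.

We next show that the phases cannot be detected. The variable $A_\nu$ is the coefficient of $z^\nu$ in $\prod_j(1+Y_j)$, where

$$Y_j=\frac\delta2\sum_l\big(z_le^{i\omega_l\varepsilon_j}+z_l^{-1}e^{-i\omega_l\varepsilon_j}\big).$$

On the torus $|z_l|=e^{\operatorname{sgn}\nu_l}$, both $E|Y_j|^2$ and $|EY_j|$ are at most $C(r+1)\delta^2$. For the second bound we use $e^{-W^2/2}\le\delta$. Hence $E|1+Y_j|\le(E|1+Y_j|^2)^{1/2}\le e^{C\Lambda/m}$, and Cauchy's formula gives $E|A_\nu|\le e^{C\Lambda-|\nu|}$ with an absolute $C$. Using (4.6) for the terms with $|\nu|\le K$, we obtain

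$$\xi\le e^{C\Lambda-K/2}\sum_\nu e^{-|\nu|/2}\le5^{r+1}e^{C\Lambda-K/2}\le\frac1{4N}$$

for large $C_3$. So (4.2) applies to $f^\alpha$ and $f^0$ for every $\alpha$.

It remains to choose $\alpha$. The closed curve $\{a\omega:a\in\mathbf R\}$ in the torus of phases has length at most $4\pi Q^r\sqrt{r+1}$. For $0<\eta<1$, its neighbourhood of radius $\eta\sqrt{r+1}$ is covered by $CQ^r/\eta$ balls of twice that radius. The relative volume of this neighbourhood is at most

$$(CQ^r/\eta)(C\eta)^{r+1}\le(C'Q\eta)^r,$$

which is less than one for $\eta=c/Q$. Hence there is an $\alpha$ with

$$\sum_l\{1-\cos(a\omega_l+\alpha_l)\}\ge cr/Q^2\qquad\text{for every }a.\tag{4.7}$$

On the disjoint intervals $\omega_l+[-1,1]$ we have

$$\varphi_{f^\alpha}(\omega_l+s)=\tfrac\delta2e^{-i\alpha_l}e^{-s^2/2}+O(e^{-W^2/8}).$$

For all real $a$ and $x$,

$$\int_{-1}^1|1-e^{i(x+as)}|^2ds=4\Big(1-\cos x\,\frac{\sin a}a\Big)\ge1-\cos x,$$

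because $-1/3\le(\sin a)/a\le1$. Parseval's relation and (4.7) now give

$$\Delta(f^\alpha,f^0)^2\ge\frac{c\delta^2r}{Q^2}-Cre^{-W^2/4}\ge\frac{cr^2}{m\Lambda}$$

for large $m$. ∎

**THEOREM 4.1.** *Let $0<\beta<1$, and let $L$ exceed a suitable absolute constant. Then (1.3) holds for all $N\ge1$ and $m\ge3$. Its two sides have the same order if $N\le m^A$ for a fixed $A$, with constants depending also on $A$, or if $\log N\ge(\log m)^3$. Uniformly in $N$, their ratio is $O((\log\log m)^2)$ as $m\to\infty$. Moreover,*

$$\frac cm\le\sup\{\Delta(f,g):f,g\in\mathcal F,\ P_f=P_g\}\le\frac Cm.\tag{4.8}$$

PROOF. Theorem 3.2 and Lemmas 4.1 and 4.4 give (1.3). The logarithms in the denominators of $\psi_1(\Lambda)$ and $\psi_2(\Lambda)$ are at least $\log2$ and differ by at most $\log\log m$. Both are bounded if $N\le m^A$, and both have the order $\log\Lambda$ if $\log N\ge(\log m)^3$. Finally, (4.8) follows from Lemma 4.3 and from Theorem 3.1 with $y=m$; for bounded $m$ its upper bound is trivial. ∎

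By (4.8), the law of the differences need not identify the shape of $f$, but it determines the shape to within the exact order $1/m$, however small $\beta$ is. By (1.3), the rate for known locations is attainable exactly when

$$N=O\big(m^{1/(2\beta)}(\log m)^{-1-1/(2\beta)}\big).$$

## 5. Relative Efficiency of the Location Shift

To compare the losses with and without the shift, the location of $f$ must be fixed. We do this by restricting $\mathcal F$ to its even members. Let $R^{\mathrm e}$ and $R^{\mathrm e}_0$ be the minimax risks over this subclass for the losses $\inf_a\mathrm{ISE}(a)$ and $\mathrm{ISE}(0)$. Their ratio is a minimax counterpart of the relative efficiency simulated in [14].

**THEOREM 5.1.**

(i) *If $\beta\ge1$, then $c\le R^{\mathrm e}/R_0^{\mathrm e}\le1$ for all $N$ and $m$, provided $L$ is large enough in terms of $\beta$.*

(ii) *If $0<\beta<1$, then $R_0^{\mathrm e}\ge c(m\Lambda)^{-\beta}$. If also $N\ge\sqrt m$, then $R^{\mathrm e}/R_0^{\mathrm e}\le Cm^{-c}$.*

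PROOF. (i) The condition on $L$ only ensures that the subclass has more than one member. For $\beta\ge1$ we have $\|f_a-f\|\le C\min(|a|,1)$. Together with (4.4), this gives $\|f-g\|\le C\Delta(f,g)$ for even $f,g\in\mathcal F$. Replace any estimator by an even member of $\mathcal F$ that is nearly closest to it in $\Delta$. The triangle inequality yields $R_0^{\mathrm e}\le CR^{\mathrm e}$.

(ii) The lower bound follows from Lemma 4.3 and the two-point argument. Since $R^{\mathrm e}\le R$, Theorem 3.2 gives

$$R^{\mathrm e}/R_0^{\mathrm e}\le C\big\{n^{-\frac{2\beta}{2\beta+1}}(m\log n)^\beta+m^{\beta-1}(\log m)^2\big\}.$$

If $N\ge\sqrt m$, then $m\le n^{2/3}$. As $2\beta+1<3$, both terms are at most $Cm^{-c}$. ∎

**EXAMPLE.** Let $\beta=1/3$ and $N=m^2$. After the best shift, the estimator (2.1) has maximal risk of order $(\log m)/m$, and no estimator does better. Without the shift, every estimator has maximal risk at least $c(m\log m)^{-1/3}$, even when $f$ is known to be symmetric about zero.

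Our estimators use $\beta$ and $L$, and we make no claim about the cost of computing them. We have not determined the exact order between the first two ranges of the table. We expect the lower bound $\psi_1$ to be the correct one there.
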